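\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{exam}{Example}
\newenvironment{prf}{\par\emph{Proof: }}{\hfill QED.\par\medskip}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\id}{\mathbf{1}}

\begin{document}
\title{Perfect Permutation Arrays of Distance at Least Four Are at Most 16-Transitive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A permutation array of length $n$ and distance $d$ has at most $n!/(d-1)!$ members. It is called perfect if it has exactly this many, which happens if and only if it is a sharply $t$-transitive set of permutations with $t=n-d+1$. For $d\leq 3$ the symmetric and alternating groups give examples with $t$ arbitrarily large. We prove that a perfect array with $d\geq 4$ has $t\leq 16$, and that it has $t\leq 10$ if $n\geq 71$. No group structure is assumed. The earlier bounds on $t$ known to us grow linearly with $n$. We also prove that if $d\geq 4$ and $t\geq 4$, then $n-t$ has no prime factor smaller than $t$.
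\end{abstract}

\section{Introduction}
Let $S_n$ be the set of all permutations of $Z_n=\{0,1,\ldots,n-1\}$. An $(n,d)$ permutation array (PA) is a subset of $S_n$ in which any two members differ in at least $d$ positions, and $P(n,d)$ is the largest size of such a subset. The oldest upper bound is $P(n,d)\leq n!/(d-1)!$. Following Yang, Dong and Chen~\cite{YDC}, we call a PA \emph{perfect} if it attains this bound.

The perfect PAs are exactly the sharply $t$-transitive sets, where $t=n-d+1$. For groups, a classical theorem of Jordan~\cite{Jordan} says that the only examples with $t\geq 4$ are the symmetric and alternating groups and the Mathieu groups $M_{11}$ and $M_{12}$. For arbitrary sets no other example with $t\geq4$ is known, up to renaming symbols. Yet, as far as we know, it has not been shown that $t$ is bounded when $d\geq 4$. In this paper we prove that it is.

\subsection{Concepts and Notations}
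An element $(a,b)$ of $Z_n\times Z_n$ is called a \emph{cell}. It lies in row $a$ and column $b$. A \emph{partial permutation} is a set of cells with no two in one row or one column. We identify $\bx\in S_n$ with the set of its $n$ cells $(a,\bx(a))$. The identity is written $\id$, and the members of a PA are called codewords.

Let $C$ be an $(n,d)$ PA, and put
\[
t=n-d+1.
\]
Two distinct codewords share at most $t-1$ cells. Hence $C$ is perfect if and only if every partial permutation of size $t$ lies in exactly one codeword. This is what it means for $C$ to be \emph{sharply $t$-transitive}, and we call $t$ the \emph{strength} of $C$.

We use two reductions. First, by renaming the columns we can turn any chosen codeword into $\id$. Second, if $C$ is perfect and $t\geq2$, then the codewords through a given cell form a perfect $(n-1,d)$ PA. So for fixed $d$, the existence of strength $t$ implies the existence of every smaller strength.

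Two codewords are \emph{tangent} if they share exactly $t-2$ cells. An \emph{oval} in a projective plane of order $q$ is a set of $q+1$ points with no three collinear. A line is a \emph{tangent} of the oval if it contains exactly one of its points, and each point of the oval is on exactly one tangent. A Steiner system $S(k-1,k,v)$ is a family of $k$-subsets of a $v$-set such that every $(k-1)$-subset lies in exactly one of them.

\subsection{Previous Results}
The bound $P(n,d)\leq n!/(d-1)!$ is credited in~\cite{YDC} to Deza and Vanstone~\cite{DV}; see also~\cite{FD}. It is attained by $S_n$ for $d\leq 2$ and by the alternating group for $d=3$. For $d\geq 4$, the parameters for which it is known to be attained are
\begin{itemize}
\item $t=1$, with $n$ arbitrary;
\item $t=2$, with $n$ a prime power;
\item $t=3$, with $n-1$ a prime power;
\item $(n,t)=(11,4)$ and $(12,5)$.
\end{itemize}

Yang, Dong and Chen derive the bound from the following inequality, in which $P_\Omega(n,d)$ is the largest size of an $(n,d)$ PA inside $\Omega$.

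\begin{prop}\label{prop:omega} \cite[Theorem 3]{YDC}.
For every nonempty $\Omega\subseteq S_n$,
\[
P(n,d)\leq \frac{n!\,P_\Omega(n,d)}{|\Omega|}.
\]
\end{prop}

The general obstructions to perfect PAs that we know of are collected next.

\begin{prop}\label{prop:old}
Suppose that a perfect $(n,d)$ PA exists, where $d\geq 4$.
\begin{enumerate}
\item[(I)] If $t\geq 2$, there is a projective plane of order $d+1$. So, by the Bruck--Ryser theorem~\cite{BR}, if $d+1\equiv 1$ or $2\pmod 4$ then $d+1$ is a sum of two squares.
\item[(II)] If $d\geq 5$, then $t\leq d-2$.
\item[(III)] If $t\geq 4$, then $d$ is even.
\end{enumerate}
\end{prop}

Part (I) is classical. Part (II) comes from the intersecting families of Frankl and Deza~\cite{FD}; see also Quistorff~\cite{Quistorff}. Part (III) goes back to the determination of the Minkowski planes of even order by Heise~\cite{Heise} and Percsy~\cite{Percsy}; the problem of extending such planes is discussed by Heise and Seybold~\cite{HS}. We include short proofs in Section II.

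More is known under extra hypotheses. Bonisoli and Quattrocchi~\cite{BQ} proved that a perfect PA with $t\geq 4$ which contains $\id$ and is closed under inverses is a group. M\"uller and Nagy~\cite{MN} excluded sharply transitive and sharply $2$-transitive subsets of several specific groups.

Our geometric tool is Qvist's theorem, which holds in every finite projective plane.

\begin{thm}\label{thm:qvist} \cite{Qvist}.
Let $O$ be an oval in a projective plane of order $q$. If $q$ is even, all tangents of $O$ pass through one point. If $q$ is odd, every point outside $O$ is on $0$ or $2$ tangents.
\end{thm}

\subsection{Organization and New Results}
In Section II we consider perfect $(n,d)$ PAs with $d\geq4$ and $t\geq 4$. We first show that such a PA gives a Steiner system $S(t-2,t-1,n-2)$, so that $n-t$ has no prime factor smaller than $t$ (Theorem~\ref{thm:steiner}). We then prove that, with $h=t-2$ and for every integer $k$,
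\[
(10k-1)h(d-2)-10k(k+1)(d-1)\leq h(h-1)(2d-1)
\]
(Theorem~\ref{thm:ineq}). From this we deduce the main result (Theorem~\ref{thm:main}):
\[
t\leq 16, \qquad\text{and}\qquad t\leq 10\ \text{ if } n\geq 71.
\]

The idea is as follows. The codewords through $t-2$ given cells are lines of a projective plane, and a codeword through all but one of those cells is an oval in it. We consider $t-2$ families of such ovals. A parity argument shows that almost every two ovals from different families have an odd number of common tangents, while the average number is less than one. This leaves very little room for further common tangents. When there are many families, Qvist's theorem forces more of them than there is room for.

In Section III we compare the new conditions with the previous ones and state what remains open.

\section{The New Bounds}
Throughout this section, $C$ is a perfect $(n,d)$ PA with $d\geq4$.

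Let $t\geq2$, and let $K$ be a partial permutation of size $t-2$. The rows and columns that avoid $K$ form a $(d+1)\times(d+1)$ grid. Two cells of this grid lie in a common row, or in a common column, or else in exactly one codeword containing $K$. So these rows, columns and codewords are the lines of an affine plane of order $d+1$. We write $\Pi(K)$ for its projective completion, and $\infty_r$, $\infty_c$ for the points at infinity of the rows and of the columns. This proves Proposition~\ref{prop:old}(I).

\begin{lem}\label{lem:oval}
Let $t\geq 3$ and $(a,b)\in K$. Let $\bx$ be a codeword that contains every cell of $K$ except $(a,b)$. Then $\bx$ has $d$ cells in $\Pi(K)$, and together with $\infty_r$ and $\infty_c$ they form an oval $O(\bx)$. Its tangent at $\infty_r$ is row $\bx^{-1}(b)$, and its tangent at $\infty_c$ is column $\bx(a)$. Its other $d$ tangents are the codewords that contain $K$ and are tangent to $\bx$.
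\end{lem}
\begin{prf}
The codeword $\bx$ has $d+2$ cells outside $K$. One is in row $a$, another is in column $b$, and the remaining $d$ are in $\Pi(K)$. These $d$ cells lie in different rows and columns, and they avoid only row $\bx^{-1}(b)$ and column $\bx(a)$ of the grid.

A codeword containing $K$ shares $t-3$ cells of $K$ with $\bx$, and all other common cells are in $\Pi(K)$. So it meets $O(\bx)$ in at most two points, and in exactly one if and only if it is tangent to $\bx$. Finally, the line at infinity meets $O(\bx)$ in $\infty_r$ and $\infty_c$.
\end{prf}

\begin{lem}\label{lem:cycles}
Let $t\geq 3$ and $\id\in C$. Let $C'$ be the set of codewords tangent to $\id$, that is, with exactly $t-2$ fixed points.
\begin{enumerate}
\item[(I)] If $d$ is odd, every member of $C'$ is an involution.
\item[(II)] If $d$ is even, no member of $C'$ has a $2$-cycle.
\item[(III)] Let $d$ be even, let $F$ be a set of $t-3$ points, and let $a,b,c$ be distinct points outside $F$. Then exactly one member of $C'$ fixes $F$ pointwise and maps $a$ to $b$ and $b$ to $c$.
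\end{enumerate}
\end{lem}
\begin{prf}
Take any set $F$ of $t-3$ points and distinct $a,b\notin F$, and put $K=\{(f,f):f\in F\}\cup\{(a,b)\}$. By Lemma~\ref{lem:oval}, the tangents of $O(\id)$ in $\Pi(K)$ are row $b$, column $a$, and the members of $C'$ containing $K$. The first two meet in the cell $(b,a)$. We apply Theorem~\ref{thm:qvist} with $q=d+1$.

If $d$ is odd, every tangent contains $(b,a)$. If $d$ is even, no third tangent does. As $F$, $a$ and $b$ are arbitrary, this gives Parts (I) and (II).

For Part (III), the cell $(b,c)$ is outside the oval. It is on the tangent row $b$, and it is not on column $a$. So it is on exactly one member of $C'$ containing $K$.
\end{prf}

We now supply the remaining proofs for Proposition~\ref{prop:old}.

\emph{Part (II).} Let $\Omega$ consist of the permutations that fix at least $t+1$ of the points $0,\ldots,t+1$. Any two of them share at least $t$ cells, so $P_\Omega(n,d)=1$. Also $|\Omega|=(d-3)!\,\bigl(1+(t+2)(d-3)\bigr)$. Proposition~\ref{prop:omega} gives $|\Omega|\leq (d-1)!$, that is, $(t+2)(d-3)\leq d(d-3)+1$. For $d\geq 5$ this means $t+2\leq d$.

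\emph{Part (III).} Suppose $d$ is odd. We may assume $t=4$ and $\id\in C$. Each pair of points is the fixed set of exactly $d$ codewords, namely the lines parallel to $\id$ in the corresponding plane. By Lemma~\ref{lem:cycles}(I), each of these has $(d+1)/2$ cycles of length two. Two disjoint $2$-cycles lie in only one codeword. Therefore
\[
\binom n2\, d\,\binom{(d+1)/2}{2}\leq \frac12\binom n2\binom{d+1}{2}.
\]
This gives $d\leq 3$, a contradiction.

The same lemma gives our first new condition.

\begin{thm}\label{thm:steiner}
If a perfect $(n,d)$ PA with $d\geq4$ and $t\geq 4$ exists, then a Steiner system $S(t-2,t-1,n-2)$ exists, and $n-t=d-1$ has no prime factor smaller than $t$.
\end{thm}
\begin{prf}
By Proposition~\ref{prop:old}(III), $d$ is even. Assume $\id\in C$ and fix two points $a\neq b$. For any $t-2$ other points, exactly one codeword fixes them and interchanges $a$ and $b$. It is not $\id$, so it has at most $t-1$ fixed points. By Lemma~\ref{lem:cycles}(II) it has exactly $t-1$. The fixed sets of these codewords are therefore the blocks of an $S(t-2,t-1,n-2)$.

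Let $\ell\leq t-1$ be a prime. The number of blocks through $t-1-\ell$ given points is
\[
\frac1\ell\binom{d+\ell-2}{\ell-1}=\frac{d(d+1)\cdots(d+\ell-2)}{\ell!}.
\]
So $\ell$ divides one of $d,\ldots,d+\ell-2$, and hence it does not divide $d-1$.
\end{prf}

From now on $t\geq 4$, so $d$ is even. Put $h=t-2$, and fix a partial permutation
\[
T=\{p_0,p_1,\ldots,p_h\}
\]
of size $t-1$. Let $G$ be the $d\times d$ grid formed by the rows and columns that avoid $T$. The $d$ codewords containing $T$ partition $G$, and we call them \emph{diagonals}. The rows of $G$, the columns of $G$ and the diagonals are the three \emph{kinds} of \emph{net lines}. For $0\leq i\leq h$, let
\[
X_i=\{\bx\in C:\ T\setminus\{p_i\}\subseteq\bx,\ p_i\notin\bx\}.
\]
A net line is a \emph{label} of $\bx\in X_i$ if it has no cell in common with $\bx$ inside $G$.

If $\bx\in X_i$ and $\by\in X_j$ with $i\neq j$, their common cells outside $G$ are the $t-3$ cells of $T\setminus\{p_i,p_j\}$. So they have at most two common cells in $G$, and they are tangent if and only if they have exactly one.

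\begin{lem}\label{lem:net}
For each $i$ the following hold.
\begin{enumerate}
\item[(I)] A member of $X_i$ has $d-1$ cells in $G$, at most one on each net line. It has exactly one label of each kind.
\item[(II)] Two net lines of different kinds are both labels of exactly one member of $X_i$. Hence each net line is a label of $d$ members, and $|X_i|=d^2$.
\item[(III)] Let $u,v\in G$, and let $\nu(u,v)$ be the number of net lines containing both. The number of members of $X_i$ containing both is $1+(d+1)\delta_{uv}-\nu(u,v)$, where $\delta_{uv}$ is the Kronecker symbol.
\item[(IV)] Let $j\neq i$ and $\by\in X_j$. Then $\by$ is tangent to exactly $d-1$ members of $X_i$. Each label of $\by$ is a label of exactly one of these. Every other net line is a label of $0$ or $2$ of them.
\end{enumerate}
\end{lem}
\begin{prf}
Work in $\Pi(T\setminus\{p_i\})$, and consider the triangle with vertices $p_i$, $\infty_r$, $\infty_c$. The grid $G$ is the set of points on no side of the triangle. The net lines are the lines through exactly one vertex, and $X_i$ is the set of lines through no vertex. Let $L^*$ be the point where a net line $L$ meets the side opposite its vertex. Then $L$ is a label of $\bx\in X_i$ if and only if $\bx$ passes through $L^*$.

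A line through no vertex meets the three sides in three distinct points, which gives Part (I). Two points on different sides, neither of them a vertex, are joined by a line through no vertex. This gives Part (II). The total number of lines through $u$ and $v$ is $1+(d+1)\delta_{uv}$, which gives Part (III).

For Part (IV), Lemma~\ref{lem:oval} shows that $O(\by)$ is an oval through the three vertices, with its other $d-1$ points in $G$. Its tangents at the vertices are the three labels of $\by$, and its other $d-1$ tangents are the members of $X_i$ tangent to $\by$. Each side already contains two points of the oval, so $L^*$ is outside the oval. By Theorem~\ref{thm:qvist}, $L^*$ is on $0$ or $2$ tangents. The only lines through $L^*$ that are not in $X_i$ are a side, which is not a tangent, and $L$, which is a tangent exactly when it is a label of $\by$. The claim follows.
\end{prf}

Now let $1\leq i<j\leq h$, $\bx\in X_i$ and $\by\in X_j$. We define
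\begin{itemize}
\item $\kappa(\bx,\by)$ to be the number of members of $X_0$ tangent to both $\bx$ and $\by$;
\item $\tau(\bx,\by)$ to be $1$ if $\bx$ and $\by$ are tangent, and $0$ otherwise;
\item $e(\bx,\by)$ to be the number of common labels of $\bx$ and $\by$.
\end{itemize}
The next lemma is the key step.

\begin{lem}\label{lem:parity}
The number $\kappa(\bx,\by)+\tau(\bx,\by)+e(\bx,\by)$ is odd. For each $\by\in X_j$,
\begin{equation}\label{eq:budget}
\sum_{\bx\in X_i:\ e(\bx,\by)\geq 1}\bigl(\kappa(\bx,\by)+\tau(\bx,\by)+e(\bx,\by)-1\bigr)\leq 2d.
\end{equation}
\end{lem}
\begin{prf}
Let $f$ be the number of common cells of $\bx$ and $\by$ in $G$, so that $f\equiv\tau(\bx,\by)\pmod 2$. By Lemma~\ref{lem:net}(I), exactly $3(d-2)+e(\bx,\by)$ net lines meet both $\bx$ and $\by$ in $G$, and each meets each of them once. We sum Lemma~\ref{lem:net}(III), for $X_0$, over $u\in\bx\cap G$ and $v\in\by\cap G$. This gives
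\[
\sum_{\bz\in X_0}|\bz\cap\bx\cap G|\cdot|\bz\cap\by\cap G|=(d-1)^2+(d+1)f-3(d-2)-e(\bx,\by).
\]
Each factor on the left is $0$, $1$ or $2$. So a summand is odd exactly when $\bz$ is tangent to both $\bx$ and $\by$. Since $d$ is even, we get $\kappa\equiv 1+\tau+e\pmod 2$.

In particular $\kappa+\tau+e-1\geq 0$ for every $\bx\in X_i$. By Lemma~\ref{lem:net}(II) and (IV), the sums of $\kappa$, $\tau$ and $e$ over all $\bx\in X_i$ are $(d-1)^2$, $d-1$ and $3d$. Hence
\[
\sum_{\bx\in X_i}(\kappa+\tau+e-1)=(d-1)^2+(d-1)+3d-d^2=2d.
\]
Dropping the terms with $e=0$ gives (\ref{eq:budget}).
\end{prf}

Give the pair $(\bx,\by)$ a weight $w(\bx,\by)$ equal to the number of true statements among these three:
\begin{enumerate}
\item[(a)] $\bx$ and $\by$ have the same row label;
\item[(b)] they have the same column label;
\item[(c)] they have the same diagonal label, and (a) and (b) are both true or both false.
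\end{enumerate}
Thus $w=e$ if (a) and (b) both hold, and $w=\min\{e,1\}$ otherwise. For $\bz\in X_0$, put
\[
W(\bz)=\sum_{1\leq i<j\leq h}\ \sum_{\bx,\by}w(\bx,\by),
\]
where the inner sum is over the $\bx\in X_i$ and $\by\in X_j$ that are tangent to $\bz$. We shall bound $W(\bz)$ from both sides.

\begin{lem}\label{lem:upper}
The set $T$ and the codeword $\bz\in X_0$ can be chosen so that
\[
W(\bz)\leq\binom h2(2d+1).
\]
\end{lem}
\begin{prf}
Fix $K=\{p_1,\ldots,p_h\}$. We shall average over the $(d+1)^2$ choices of $p_0$ among the cells of $\Pi(K)$.

First fix $p_0$, indices $1\leq i<j\leq h$, and $\by\in X_j$. By Lemma~\ref{lem:net}(II), there is a unique $\bx^\circ\in X_i$ with the same row and column labels as $\by$. Let $\kappa^*(\bx,\by)$ be the number of codewords that contain $K$ and are tangent to both $\bx$ and $\by$. We claim that
\begin{equation}\label{eq:local}
\sum_{\bx\in X_i}w(\bx,\by)\kappa(\bx,\by)\leq 2d-5+2\kappa^*(\bx^\circ,\by).
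\end{equation}
Lemma~\ref{lem:net}(IV) gives $\sum_{\bx}\tau(\bx,\by)e(\bx,\by)=3$. There are two cases.

Case I: $e(\bx^\circ,\by)=2$. By Lemma~\ref{lem:net}(II), three members of $X_i$ have $e=2$ and none has $e=3$. So at least two members have both $\tau=1$ and $e\geq1$. Now (\ref{eq:budget}) gives $\sum_{e\geq1}\kappa\leq 2d-5$. The left side of (\ref{eq:local}) exceeds this sum by $\kappa(\bx^\circ,\by)$, which is at most $\kappa^*(\bx^\circ,\by)$.

Case II: $e(\bx^\circ,\by)=3$. At least one member has both $\tau=1$ and $e\geq 1$, so (\ref{eq:budget}) gives $\sum_{e\geq1}\kappa\leq 2d-3$. The left side of (\ref{eq:local}) exceeds this sum by $2\kappa(\bx^\circ,\by)$. The common diagonal label is a codeword that contains $K$, is tangent to both $\bx^\circ$ and $\by$, and is not in $X_0$. Hence $\kappa(\bx^\circ,\by)\leq\kappa^*(\bx^\circ,\by)-1$. This proves (\ref{eq:local}).

Next keep $i$, $j$ and $\by$ fixed and let $p_0$ vary. We have $\by\in X_j$ exactly when $p_0$ is one of the $d$ cells of $\by$ in $\Pi(K)$. By Lemma~\ref{lem:oval}, the row label $r$ and the column label $c$ of $\by$ are the same for all these choices. Write $p_i=(a,b)$. Then $\bx^\circ$ contains $p_0$ and belongs to the set
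\[
\mathcal P=\bigl\{\bx\in C:\ (K\setminus\{p_i\})\cup\{(r,b),(a,c)\}\subseteq\bx\bigr\},
\]
which does not depend on $p_0$. We need two facts about $\mathcal P$.

First, a member of $\mathcal P$ is different from $\by$ and shares the $t-4$ cells of $K\setminus\{p_i,p_j\}$ with it. So it equals $\bx^\circ$ for at most three choices of $p_0$.

Second, a codeword $\bz$ containing $K$ is tangent to at most one member of $\mathcal P$. To see this, rename the columns so that $\bz=\id$. Then $a=b$, and the members of $\mathcal P$ fix $t-3$ given points and map $r$ to $b$ and $b$ to $c$. Now apply Lemma~\ref{lem:cycles}(II) if $r=c$, and Lemma~\ref{lem:cycles}(III) if $r\neq c$.

Exactly $d$ codewords contain $K$ and are tangent to $\by$. The two facts therefore give
\[
\sum_{p_0}\kappa^*(\bx^\circ,\by)\leq 3\sum_{\bx\in\mathcal P}\kappa^*(\bx,\by)\leq 3d.
\]
So the average of the left side of (\ref{eq:local}), over all pairs $(p_0,\by)$ with $\by\in X_j$, is at most $2d+1$. Finally, for each $p_0$,
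\[
\sum_{\bz\in X_0}W(\bz)=\sum_{1\leq i<j\leq h}\ \sum_{\by\in X_j}\ \sum_{\bx\in X_i}w(\bx,\by)\kappa(\bx,\by),
\]
and $|X_0|=|X_j|$. Hence the average of $W(\bz)$ over all pairs $(p_0,\bz)$ is at most $\binom h2(2d+1)$.
\end{prf}

For the lower bound we need an elementary inequality. Its proof uses the shifting method of Motzkin and Straus~\cite{MS}.

\begin{lem}\label{lem:grid}
Suppose that $2a$ points, not necessarily distinct, are placed in a grid, with at most $a$ in each row and at most $a$ in each column. Then at most $a^2$ unordered pairs of them agree in exactly one coordinate.
\end{lem}
\begin{prf}
We may assume $a\geq1$. Let $m_{uv}$ be the fraction of the points at position $(u,v)$, and let $\alpha_u$ and $\beta_v$ be the row and column sums. The number of pairs in question is $2a^2\Phi$, where
\[
\Phi=\sum_u\alpha_u^2+\sum_v\beta_v^2-2\sum_{u,v}m_{uv}^2.
\]
We show that $\Phi\leq 1/2$ for every nonnegative real matrix of the given shape with total sum $1$ and all row and column sums at most $1/2$.

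Call a row or column \emph{full} if its sum is $1/2$. Among the matrices maximizing $\Phi$, choose one with the most full lines, and subject to this with the fewest nonzero entries. Call a nonzero entry \emph{free} if it is on no full line. Suppose that two free entries lie in different rows and different columns. Mass can be shifted between them in either direction, and $\Phi$ is an affine function of the shift, hence constant. Shifting until an entry vanishes or a new line becomes full contradicts our choice. So the free entries all lie in one line, and their sum is less than $1/2$. It follows that at least two lines are full.

If two parallel lines are full, say rows $1$ and $2$, then
\[
\Phi=\frac12-\sum_v(m_{1v}-m_{2v})^2\leq\frac12.
\]
Otherwise we may assume that row $1$ and column $1$ are full. Put $s=m_{11}$, and delete this row and column. The remaining matrix has total sum $s$. Let $\alpha'_u$ and $\beta'_v$ be its row and column sums. From $(x+y)^2-2x^2\leq 2y^2$ we get
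\[
\Phi\leq\frac12-2s^2+2\Bigl(\sum_{u>1}\alpha_u'^{\,2}+\sum_{v>1}\beta_v'^{\,2}-\sum_{u,v>1}m_{uv}^2\Bigr).
\]
The bracket is the sum of $m_{uv}m_{u'v'}$ over the ordered pairs of remaining positions with $u=u'$ or $v=v'$. So it is at most $s^2$, and again $\Phi\leq1/2$.
\end{prf}

\begin{lem}\label{lem:lower}
For every $T$, every $\bz\in X_0$ and every integer $k$,
\[
W(\bz)\geq h(h-1)+(10k-1)\frac{h(d-2)}2-5k(k+1)(d-1).
\]
\end{lem}
\begin{prf}
We apply Lemma~\ref{lem:net}(IV) to $\bz$ and each of $X_1,\ldots,X_h$. The row label of $\bz$ is a label of exactly one tangent codeword in each $X_i$. So it contributes $\binom h2$ to $W(\bz)$ through statement (a). The column label of $\bz$ likewise contributes $\binom h2$ through (b). We discard the contribution of the diagonal label of $\bz$.

Let $L$ be a net line that is not a label of $\bz$. Let $a_L$ be the number of $i\in\{1,\ldots,h\}$ for which $L$ is a label of two members of $X_i$ tangent to $\bz$. For each kind there are $d-1$ such lines $L$, and
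\begin{equation}\label{eq:suma}
\sum_L a_L=\frac{h(d-2)}2.
\end{equation}
The $2a_L$ tangent codewords with label $L$ form $2a_L(a_L-1)$ pairs whose members lie in different sets $X_i$. If $L$ is a row or a column, each of these pairs contributes $1$ through (a) or (b).

Suppose that $L$ is a diagonal. Represent each of the $2a_L$ codewords by the point whose coordinates are its row label and its column label. By Lemma~\ref{lem:net}(II), the two points coming from one set $X_i$ differ in both coordinates. So Lemma~\ref{lem:grid} applies with $a=a_L$, and at most $a_L^2$ of the pairs violate (c). The contribution of $L$ through (c) is therefore at least
\[
2a_L(a_L-1)-a_L^2=a_L(a_L-1)-a_L.
\]

Since $(a_L-k)(a_L-k-1)\geq0$, we have $a_L(a_L-1)\geq 2ka_L-k(k+1)$. We add the contributions of the three kinds and use (\ref{eq:suma}). This gives
\[
W(\bz)\geq h(h-1)+5\bigl(kh(d-2)-k(k+1)(d-1)\bigr)-\frac{h(d-2)}2,
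\]
as required.
\end{prf}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} together give the following.

\begin{thm}\label{thm:ineq}
If a perfect $(n,d)$ PA with $d\geq4$ and $t\geq 4$ exists, then for $h=t-2$ and every integer $k$,
\begin{equation}\label{eq:main}
(10k-1)h(d-2)-10k(k+1)(d-1)\leq h(h-1)(2d-1).
\end{equation}
\end{thm}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $C\subseteq S_n$ be a sharply $t$-transitive set with $n\geq t+3$. Equivalently, let $C$ be a perfect $(n,d)$ PA with $d=n-t+1\geq 4$. Then $t\leq 16$. If $n\geq 71$, then $t\leq 10$.
\end{thm}
\begin{prf}
For $11\leq t\leq 17$, inequality (\ref{eq:main}) gives the following.
\[
\begin{array}{c|c|c|c}
t&k&\text{inequality (\ref{eq:main})}&\text{bound on }d\\ \hline
11&4&7d\leq 430&d\leq 61\\
12&4&10d\leq 490&d\leq 49\\
13&5&19d\leq 668&d\leq 35\\
14&5&24d\leq 744&d\leq 31\\
15&6&35d\leq 958&d\leq 27\\
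16&6&42d\leq 1050&d\leq 25\\
17&7&55d\leq 1300&d\leq 23
\end{array}
\]
Suppose $t\geq 17$. Passing to the codewords through $t-17$ cells, we may assume $t=17$, and so $d\leq 23$. By Theorem~\ref{thm:steiner}, the number $d-1\geq 3$ has no prime factor smaller than $17$. Hence $d=18$ or $d=20$. The first value violates Proposition~\ref{prop:old}(II). The second violates Proposition~\ref{prop:old}(I), because $21$ is not a sum of two squares. Thus $t\leq16$.

If $t=11$, then $d\leq 60$ because $d$ is even, and so $n=t+d-1\leq 70$. If $12\leq t\leq 16$, then $d\leq 49$ and $n\leq 64$.
\end{prf}

\begin{cor}\label{cor:P}
If $d\geq 4$ and $n\geq d+16$, then
\[
P(n,d)\leq\frac{n!}{(d-1)!}-\frac{n!}{(d+16)!}.
\]
If $d\geq 61$ and $n\geq d+10$, the same bound holds with $(d+10)!$ in place of $(d+16)!$.
\end{cor}
\begin{prf}
Let $n_0$ be $d+16$ or $d+10$, respectively. Theorem~\ref{thm:main} gives $P(n_0,d)\leq n_0!/(d-1)!-1$. Now apply Proposition~\ref{prop:omega} with $\Omega=S_{n_0}$.
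\end{prf}

\section{Comparison of the Bounds}
Proposition~\ref{prop:old} excludes none of the pairs with
\[
d\equiv 2\pmod 4,\qquad 4\leq t\leq d-2.
\]
So it allows the strength to be close to $n/2$ for arbitrarily large $n$. It also leaves open a positive proportion of all pairs $(n,d)$ with $d\leq n\leq N$, as $N\to\infty$. By Theorem~\ref{thm:main}, at most $16N$ of the pairs with $4\leq d\leq n\leq N$ can admit a perfect PA.

\begin{exam}
Let $d=102$. A projective plane of order $103$ exists, and Proposition~\ref{prop:old} allows every $t\leq 100$. Theorem~\ref{thm:main} gives $t\leq 10$.
\end{exam}

Theorem~\ref{thm:steiner} also excludes infinitely many degrees for each strength from $4$ to $10$.

\begin{exam}
There is no sharply $4$-transitive set of degree $n\geq7$ with $n\equiv1\pmod 3$. This covers $n=13$, $19$ and $25$, all of which satisfy Proposition~\ref{prop:old}. For $M_{11}$ and $M_{12}$ we have $n-t=7$, and Theorem~\ref{thm:steiner} returns the Steiner systems $S(2,3,9)$ and $S(3,4,10)$.
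\end{exam}

Our results fall short of the full analogue of Jordan's theorem, which would give $t\leq5$ for $d\geq 4$. For $4\leq t\leq 10$, infinitely many degrees remain undecided. For $t\geq 11$, Proposition~\ref{prop:old} and Theorems~\ref{thm:steiner} and~\ref{thm:ineq} leave only finitely many cases. In each of them
\[
d\in\{14,18,24,30,38,42,44,48,54,60\},
\]
and $t$ is limited by the table in the proof of Theorem~\ref{thm:main}.

\end{document}
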